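# Relative Entropy Model Policy Search Needs Exponentially Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Entropy Model Policy Search (REMPS) learns a policy and an environment configuration by reweighting sampled transitions inside a KL trust region of radius $\kappa$ and refitting by maximum likelihood. Its existing analysis covers one iteration, whose estimation error decays polynomially in the batch size $N$. We ask how much of a complete run survives sampling, and we answer this for convex classes of stationary distributions. If the optimum lies at KL-divergence at most $D$ from the initialization, $T$ exact iterations leave an error $O(\sqrt\kappa+D/(\sqrt\kappa\,T))$. With samples, the worst-case error of the best iterate is
$$\Theta\Big(\min\Big\{1,\ \sqrt\kappa+\frac{D}{\sqrt\kappa\,\log N}\Big\}\Big).$$
Thus batches of size $N$ are worth only about $\log N$ exact iterations. Even with the best fixed threshold, accuracy $\varepsilon$ takes $N=\exp(\Theta(D/\varepsilon^2))$. The upper bound allows continuous spaces and unbounded density ratios, while the lower bound needs only four states. Finally, we show that a variant based on a posterior mean reduces the batch size to $O(v/\varepsilon^2)$ for a class of dimension $v$.

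## 1. Introduction

In a Configurable Markov Decision Process (Conf-MDP, Metelli et al., 2018), some parameters of the environment are optimized together with the agent's policy. Metelli et al. (2019) proposed REMPS for this problem. Like REPS (Peters et al., 2010), it searches for a better distribution of transitions in a KL ball. Unlike REPS, it does not require that distribution to be stationary. It reweights each transition by its immediate reward, and then applies a moment projection to return to the distributions that some policy and configuration can induce. No value function appears, so all long-term planning is left to the projection.

Metelli et al. (2019) bound the error of a single iteration. Their estimation term decays as a power of $N$, and they leave finite-time guarantees and the effect of varying $\kappa$ for future work. One might expect their bound to extend to a whole run at polynomial cost. This leads to our question: *how many exact iterations is a batch size of $N$ worth?*

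In the worst case the answer is of order $\log N$, however many further batches are collected, up to $e^{\sqrt N}$ of them. The reweighting changes each probability only slightly, but the projection can shrink a rare transition by a constant factor. After about $\log N$ iterations that transition is missing from the batch, and the projection removes it. A wide trust region can restore it, but a wide trust region also makes the algorithm risk-seeking. We determine both effects up to constants.

The closest guarantees concern other updates. REPS with its stationarity constraints is a form of mirror descent (Zimin & Neu, 2013), and Pacchiano et al. (2021) analyze it with samples from a behavior policy. Reward-weighted regression and success conditioning converge globally when their updates are exact (Štrupl et al., 2022; Brun & Sun, 2026), and Wang et al. (2026) give rates for reward-weighted refitting by finitely many gradient steps. Nass et al. (2019) relate the moment projection to the gradient of an entropic risk measure. Our analysis of exact REMPS builds on that connection and on the alternating-minimization argument of Csiszár & Tusnády (1984).

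It is also known that refitting a model to its own samples erases rare events (Shumailov et al., 2024), and that on-policy updates can commit to a wrong action (Mei et al., 2021). Earlier exponential lower bounds use a growing state space (Li et al., 2021) or an exponentially small initial chance of success (Setlur et al., 2026). Ours needs neither. To our knowledge, no finite-sample guarantee for a complete run of REMPS was known, nor any lower bound.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 analyzes exact REMPS and then gives our main result, the matching bounds for sampled REMPS. Section 5 presents a projection that needs only polynomial batches, and Section 6 discusses the scope of the results. Complete proofs are in Appendix A.

## 2. Preliminaries

A Conf-MDP is a tuple $(\mathcal S,\mathcal A,r,\mu,\gamma,\mathcal P,\Pi)$, where $\mathcal P$ is a set of transition models and $\Pi$ a set of policies. We take rewards $r(s,a,s')\in[0,1]$. A pair $(\pi,p)$ with state kernel $p^\pi$ induces the state distribution that solves
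$$d(s)=(1-\gamma)\mu(s)+\gamma\int d(s')\,p^\pi(s|s')\,\mathrm ds'.$$
For $\gamma=1$ we assume the solution is unique. The *stationary distribution* of the pair is $d(s,a,s')=d(s)\pi(a|s)p(s'|s,a)$. We regard it as a density on $\mathcal X=\mathcal S\times\mathcal A\times\mathcal S$ with respect to a fixed $\sigma$-finite measure.

Let $\mathcal D$ be the set of stationary distributions induced by $\Pi\times\mathcal P$. For any distribution $d$ on $\mathcal X$, write $J_d=\mathbb E_d[r]$. We fix a maximizer $d^*$ of $J$ over $\mathcal D$ and write $J^*=J_{d^*}$. Logarithms are natural.

## 3. The REMPS Iteration

### 3.1. Optimization

For a distribution $d$ and a threshold $\kappa>0$, the optimization phase solves
$$G_\kappa(d)=\max_{q:\ \mathrm{KL}(q\|d)\le\kappa}J_q=\inf_{\beta>0}\frac{\log\mathbb E_d[e^{\beta r}]+\kappa}{\beta}.\tag{1}$$
This is the upper-tail entropic value-at-risk of the one-step reward (Ahmadi-Javid, 2012). The maximizer is $d'\propto d\,e^{\beta r}$, where $\beta$ attains the infimum and satisfies $\mathrm{KL}(d'\|d)=\kappa$ (Metelli et al., 2019, Theorem 3.1, with $\beta=1/\eta$). If no finite $\beta$ saturates the constraint, we set $\beta=\infty$. In that case $d'$ is $d$ conditioned on its largest reward, and $G_\kappa(d)$ is that reward.

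For $d^{(b)}\propto d\,e^{br}$, differentiation gives
$$\mathrm{KL}(d^{(\beta)}\|d)=\int_0^\beta b\,\mathrm{Var}_{d^{(b)}}(r)\,\mathrm db\le\frac{\beta^2}{8}.\tag{2}$$
From (2), Pinsker's inequality and the definition of $d'$, respectively,
$$\beta\ge\sqrt{8\kappa},\qquad G_\kappa(d)\le J_d+\sqrt{\kappa/2},\qquad \log\frac{d'}{d}=\beta\big(r-G_\kappa(d)\big)+\kappa\ \ \text{ if }\beta<\infty.\tag{3}$$

### 3.2. Projection

We study the projection onto stationary distributions, called $\mathrm{PROJ}_d$ by Metelli et al. (2019) and used in their finite-sample theorem. Starting from $d_0\in\mathcal D$, *exact REMPS* computes $d_t'$ from $d_t$ and sets
$$d_{t+1}\in\arg\min_{d\in\mathcal D}\mathrm{KL}(d_t'\|d).$$

*Sampled REMPS* draws a fresh i.i.d. batch $x_1,\dots,x_N$ from $d_t$, with empirical distribution $\widehat d_t$. It solves (1) for $\widehat d_t$, obtaining $\beta_t$ and $\widehat d_t'$, and sets
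$$d_{t+1}\in\arg\max_{d\in\mathcal D}\mathbb E_{\widehat d_t'}[\log d].$$
Ties may be broken by any measurable rule.

## 4. Theoretical Analysis

We first identify what exact REMPS optimizes (Section 4.1). We then bound the error of sampled REMPS from above (Section 4.2) and from below (Section 4.3), and deduce the best threshold (Section 4.4). We use the following assumptions.

**Assumption 4.1.** *(Convexity) The set $\mathcal D$ is convex.*

**Assumption 4.2.** *(Initial divergence) $\mathrm{KL}(d^*\|d_0)\le D<\infty$.*

**Assumption 4.3.** *(Finite dimension) $\mathcal D$ is a compact subset of a vector space of functions of dimension at most $v$.*

Assumptions 4.1 and 4.3 hold for a finite discounted Conf-MDP in which all Markov policies are allowed and each row $p(\cdot|s,a)$ is chosen independently from a compact convex set. They also hold on continuous spaces, for example in one-step problems whose configuration mixes $v$ arbitrary densities. Densities may vanish, and we impose no moment condition on their ratios.

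### 4.1. Performance Bounds

**Theorem 4.1.** *Suppose the projections of exact REMPS exist. Then $G_\kappa(d_t)$ is non-decreasing in $t$, for any class $\mathcal D$. Under Assumption 4.1, for every $u\in\mathcal D$, every distribution $q$ with $\mathrm{KL}(q\|u)\le\kappa$ and every $T\ge1$,*
$$G_\kappa(d_T)\ge J_q-\frac{\mathrm{KL}(q\|d_0)}{T\sqrt{8\kappa}}.$$
*In particular, under Assumption 4.2,*
$$J^*-J_{d_T}\le\sqrt{\kappa/2}+\frac{D}{T\sqrt{8\kappa}}.$$

So REMPS ascends the risk-seeking criterion $G_\kappa$. On a finite space, with a convex class and an initialization of full support, $G_\kappa(d_t)$ tends to its global maximum over $\mathcal D$.

### 4.2. Finite-sample Analysis

The proof of Theorem 4.1 tracks a divergence such as $\mathrm{KL}(d^*\|d_t)$, which one sampled iteration can make infinite. The guarantee nevertheless survives for a logarithmic number of iterations.

**Theorem 4.2.** *(Upper Bound) Let Assumptions 4.1–4.3 hold, let $\delta\in(0,1)$, and suppose that*
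$$\zeta=\sqrt{\frac{32\big((v+2)\log(N+1)+\log(16/\delta)\big)}{N}}<1.$$
*Among the iterations $t<\lceil\log N\rceil$ of sampled REMPS, let $\widehat t$ be one whose batch has the largest average reward. With probability at least $1-\delta$,*
$$J^*-J_{d_{\widehat t}}\le\sqrt{\kappa/2}+\frac{1+D}{\log(1/\zeta)}\Big(20+\frac{12}{\sqrt\kappa}\Big).$$

*Proof Sketch.* We replace the divergence by $-\mathbb E_{d^*}\log(d_t/d^*+\rho)$, with $\rho=\zeta^{1/4}$. Each iteration then incurs an extra cost, roughly the $d^*$-mass of the region where $d_t\le\rho\,d^*$. That mass is in turn bounded by a constant times the potential plus one, divided by $\log(1/\rho)$. The potential therefore keeps decreasing as long as the error exceeds the stated bound. □

### 4.3. Lower Bound

Consider the following average-reward problem ($\gamma=1$), which we call the *slow chain*. It has parameters $h\in(0,1)$ and $\Delta\in(0,1/20]$. A state consists of a position in $\{1,2\}$ and a fair coin $\xi\in\{0,1\}$ that is redrawn at every step. There are two actions, and policies see only the position. Transitions fall into the four types of Table 1.

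*Table 1.* The slow chain.

| Type | Position | Action | Probability of changing position | Reward |
|---|---|---|---|---|
| A | 1 | good | $h$ | $\xi/2+2\Delta$ |
| B | 1 | bad | $h$ | $\xi/2$ |
| C | 2 | continue | $h$ | $\xi/2+\Delta$ |
| E | 2 | exit | $1$ | $1/4+\Delta$ |

The optimal policy plays the good action and exits. The same iterates arise in a one-step problem with a single action, where the *configuration* chooses the law of the type and coin among those induced by the slow chain.

**Theorem 4.3.** *(Lower Bound) There are absolute constants $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $D\ge20$. In each case the instance satisfies Assumptions 4.1–4.3 with $v\le3$, and the inequality holds for sampled REMPS simultaneously for all $t\le e^{\sqrt N}$, with probability at least $3/4$.*

*(a) If $\kappa\le1/150$, there is an initialized slow chain on which exact REMPS converges to $d^*$, but*
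$$J^*-J_{d_t}\ge c\min\Big\{1,\frac{D}{\sqrt\kappa\log N}\Big\}.$$
*The inequality remains true if iteration $t$ uses any threshold $\kappa_t\in(0,\kappa]$ chosen from the previous batches.*

*(b) If $\kappa\ge1/\log N$, there is a one-step problem with two actions on which*
$$J^*-J_{d_t}\ge\tfrac1{16}\min\{1,\sqrt\kappa\}.$$

*Proof Sketch.* For (a), take $h\asymp D/\log N$ and $\Delta\asymp\min\{1,h/\sqrt\kappa\}$, and put $b=\Delta\sqrt\kappa$. Learning the good action takes about $D/b$ iterations. Until then position 2 looks better, and each projection multiplies the exit probability by about $e^{-\Omega(b/h)}$. The total factor is $e^{-\Omega(D/h)}\le N^{-2}$, so exits disappear from the batch. The projection would restore them only if the reweighting favored position 1 by more than $h$, and our choice of $\Delta$ prevents this. For (b), REMPS prefers a fair lottery to a slightly better sure reward. □

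The failure in (a) is not caused by poor initial exploration. For fixed $D$, every type has initial probability $\Omega(1/\log^2N)$, so with high probability the first batch already reveals all the rewards.

### 4.4. Choice of the KL Threshold

Let $\varepsilon^*(N,\kappa,D)$ be the infimum of the values $\varepsilon$ with the following property. On every instance satisfying Assumptions 4.1–4.3 with $v\le\sqrt N$, with probability at least $1/2$, some iterate $t\le e^{\sqrt N}$ of sampled REMPS has $J^*-J_{d_t}\le\varepsilon$.

**Corollary 4.1.** *For all $N$ above an absolute constant, all $D\ge20$ and all $\kappa>0$, up to absolute constant factors,*
$$\varepsilon^*(N,\kappa,D)\asymp\min\Big\{1,\ \sqrt\kappa+\frac{D}{\sqrt\kappa\log N}\Big\}.$$
*Consequently, the threshold $\kappa=D/\log N$ is optimal up to constants. For small $\varepsilon$, the smallest such batch size that guarantees accuracy $\varepsilon$ is $\exp(\Theta(D/\varepsilon^2))$.*

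Decreasing the threshold during the run does not restore a polynomial rate. By Theorem 4.3(a), every adaptive schedule bounded by $1/150$ needs $N=\exp(\Omega(D/\varepsilon))$.

## 5. Posterior-Mean Projection

The maximum-likelihood fit can assign probability zero to a transition that was merely absent from one batch. Algorithm 1 averages over the class instead. It also fixes $\beta=\sqrt{8\kappa}$, which respects the trust region by (2). Integrals over $\mathcal D$ use Lebesgue measure on its affine hull.

> **Algorithm 1** REMPS with Posterior-Mean Projection
>
> Set $\beta=\sqrt{8\kappa}$ and $w(x)=e^{\beta(r(x)-1)}$. For $t=0,1,\dots$:
>
> 1. Draw $x_1,\dots,x_N$ from $d_t$.
> 2. (*Optimization*) Form $\mathcal L(d)=\prod_{i=1}^Nd(x_i)^{w(x_i)}$.
> 3. (*Projection*) Set $d_{t+1}=\int_{\mathcal D}d\,\mathcal L(d)\big/\int_{\mathcal D}\mathcal L(d)$.

By convexity, $d_{t+1}$ is induced by a single policy and configuration.

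**Theorem 5.1.** *Under Assumptions 4.1–4.3, for all $N,T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[J^*-J_{d_t}\big]\le\sqrt{\kappa/8}+\frac1{\sqrt{8\kappa}}\Big(\frac DT+\frac{v\,e^{\sqrt{8\kappa}}}{N}\Big).$$
*For $\varepsilon\le1$, the right-hand side is at most $\varepsilon$ when $\kappa=\varepsilon^2/8$, $T\ge4D/\varepsilon^2$ and $N\ge6v/\varepsilon^2$.*

The improvement is due to the projection: the proof of Theorem 4.3(a) applies unchanged to maximum likelihood with $\beta=\sqrt{8\kappa}$.

The uniform posterior mean goes back to Laplace's rule and to universal portfolios (Cover, 1991). Our proof combines the shrinking argument of Blum & Kalai (1999) with a leave-one-out argument of the kind used by Forster & Warmuth (2002) and Mourtada & Gaïffas (2022).

## 6. Discussion and Conclusions

On convex classes, the three procedures share a term of order $\sqrt\kappa$. For $\kappa\le1$, the rest of the error is of order $1/\sqrt\kappa$ times $D/T$ for exact REMPS, $D/\log N$ for sampled REMPS, and $D/T+v/N$ for the posterior mean. The middle rate is tight in $N$, $\kappa$ and $D$.

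These are worst-case statements. The hard instance depends on $N$, $\kappa$ and $D$, and we have not optimized the constants. The results do not contradict the single-step theorem of Metelli et al. (2019), whose moment assumption excludes members of $\mathcal D$ that vanish where the sampling distribution does not.

We have considered only $\mathrm{PROJ}_d$. The cheaper separate projection of policy and model can fail even without sampling. On the slow chain it divides the odds of exiting by $\cosh(\beta/4)$ at every iteration, whatever the value of $\Delta$.

Two questions remain open. The first is the batch size needed by the best schedule of thresholds bounded by $1/150$, which lies between $\exp(\Omega(D/\varepsilon))$ and $\exp(O(D/\varepsilon^2))$. The second is what can be guaranteed for non-convex classes, beyond the monotonicity in Theorem 4.1.

## A. Proofs and Derivations

### A.1. Proofs of Section 4.1

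We start with the standard optimality condition of a moment projection.

**Lemma A.1.** *Let $\mathcal D$ be convex. Let $\nu=d_t'$ for exact REMPS and $\nu=\widehat d_t'$ for sampled REMPS. Then $\mathbb E_\nu[u/d_{t+1}]\le1$ for all $u\in\mathcal D$.*

*Proof.* The projection objective is finite at $d_t$, hence at $d_{t+1}$, so $d_{t+1}>0$ $\nu$-almost surely. Comparing $d_{t+1}$ with $(1-\lambda)d_{t+1}+\lambda u$ gives
$$\mathbb E_\nu\Big[\lambda^{-1}\log\big(1+\lambda(u/d_{t+1}-1)\big)\Big]\le0.$$
For $\lambda\le1/2$ the integrand is at least $-2$. Let $\lambda\downarrow0$ and apply Fatou's lemma. □

*Proof of Theorem 4.1.* Since $d_t\in\mathcal D$, we have $\mathrm{KL}(d_t'\|d_{t+1})\le\mathrm{KL}(d_t'\|d_t)\le\kappa$. So $d_t'$ is feasible in the next optimization phase, and $G_\kappa(d_{t+1})\ge J_{d_t'}=G_\kappa(d_t)$.

For the second claim we may assume $\mathrm{KL}(q\|d_0)<\infty$ and $G_\kappa(d_T)<J_q$. Let $t<T$ and suppose $\mathrm{KL}(q\|d_t)<\infty$. Then $\beta_t<\infty$, since otherwise $G_\kappa(d_t)=\operatorname{ess\,sup}_{d_t}r\ge J_q$. By Jensen's inequality and Lemma A.1,
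$$\mathrm{KL}(q\|d_{t+1})=\mathrm{KL}(q\|d_t')+\mathrm{KL}(q\|u)+\mathbb E_q\log\frac{u\,d_t'}{q\,d_{t+1}}\le\mathrm{KL}(q\|d_t')+\kappa.$$
By (3), the right-hand side equals $\mathrm{KL}(q\|d_t)-\beta_t(J_q-G_\kappa(d_t))$. This is at most $\mathrm{KL}(q\|d_t)-\sqrt{8\kappa}\,(J_q-G_\kappa(d_T))$. Induction and summation over $t<T$ prove the claim. For the last claim, take $q=u=d^*$ and use (3). □

### A.2. Proofs of Section 4.2

Write $u=d^*$, $\rho=\zeta^{1/4}$, $L=\log(1/\rho)$ and $\widehat G_t=G_\kappa(\widehat d_t)$. If $L\le5$, the bound of Theorem 4.2 exceeds one. We therefore assume $L>5$, which gives $\rho\le0.04/L$ and $\sqrt\rho\le1/L$.

**Uniform deviations.** Consider the sets $R\cap H$, where $R$ is the preimage under $r$ of an open or closed upper half-line, and $H$ is either $\mathcal X$ or $\{d<\lambda u\}$ with $d\in\mathcal D$ and $\lambda>0$.

The sets $\{d<\lambda u\}$ are negativity sets of a vector space of dimension at most $v$, so their VC dimension is at most $v$ (Devroye et al., 1996, Theorem 13.9). Hence the shatter coefficient $s_N$ of the whole family is at most $2(N+1)^{v+1}$. The VC inequality (ibid., Theorem 12.5) bounds by $8s_Ne^{-N\zeta^2/32}$ the probability that some empirical frequency deviates by more than $\zeta$.

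Apply this conditionally at each of the first $\lceil\log N\rceil\le N$ iterations. With probability at least $1-\delta$, no such deviation occurs. We work on this event.

For $d\in\mathcal D$, let $g_d=u/(d+\rho u)$, with $g_d=0$ where $u=0$. Then $0\le g_d\le1/\rho$, and $\{g_d>b\}=\{d<(1/b-\rho)u\}$ for $0<b<1/\rho$. Let $f$ be a non-decreasing function of $r$ with values in $[0,F]$. Writing $f$ and $g_d$ as integrals of the indicators of their upper level sets gives
$$\big|\mathbb E_{d_t}[f]-\mathbb E_{\widehat d_t}[f]\big|\le\zeta F,\qquad\big|\mathbb E_{d_t}[fg_d]-\mathbb E_{\widehat d_t}[fg_d]\big|\le\zeta F/\rho,\tag{4}$$
simultaneously for all such $f$ and $d$.

**The potential.** On $\{u>0\}$ let $y_t=d_t/u$, so that $\mathbb E_u[y_t]\le1$. Define
$$\Psi_t=1-\mathbb E_u\log(y_t+\rho),\qquad m_t=\mathbb E_u\Big[\frac{\rho}{y_t+\rho}\Big].$$
Note that $\Psi_0\le1+D$.

**Lemma A.2.** *$\Psi_t\ge1-\rho$ and $m_t\le4\Psi_t/L$.*

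*Proof.* Let $\psi(s)=s-1-\log s\ge0$. Then $0\le\mathbb E_u\psi(y_t+\rho)\le\Psi_t-1+\rho$, which is the first claim.

For $s\ge\rho$ we have $\rho/s\le\sqrt\rho+4\psi(s)/L$. This is immediate if $s\ge\sqrt\rho$, and otherwise it follows from $\psi(s)\ge L/2-1\ge L/4$. Therefore $m_t\le\big(1+4(\Psi_t-1+\rho)\big)/L\le4\Psi_t/L$. □

**Lemma A.3.** *Let $t<\lceil\log N\rceil$ and $\Gamma_t=J^*-\widehat G_t-m_t-2\rho$. If $\Gamma_t>0$, then*
$$\Psi_{t+1}-m_{t+1}\le\Psi_t+\rho-\sqrt{8\kappa}\,\Gamma_t.$$

*Proof.* Let $a=y_t/(y_t+\rho)$. Since $\mathbb E_u[1-a]=m_t$ and $a\le y_t/\rho$, for every measurable set $R$,
$$\mathbb E_u\big[a(r-\widehat G_t)\big]\ge\Gamma_t+2\rho,\qquad\mathbb E_u[a\mathbf 1_R]\le d_t(R)/\rho.\tag{5}$$
If $\beta_t=\infty$, no sample has reward above $\widehat G_t$, so $d_t(r>\widehat G_t)\le\zeta$. Then (5) gives $\Gamma_t+2\rho\le\zeta/\rho=\rho^3$, a contradiction. So $\beta_t$ is finite.

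By (3), the normalized weight function is $w=\exp(\beta_t(r-\widehat G_t)+\kappa)$, with $\mathbb E_{\widehat d_t}[w]=1$. Let $f=\min\{w,\rho^{-2}\}$ and $R=\{w>\rho^{-2}\}$. Markov's inequality and (4) give $d_t(R)\le\rho^2+\zeta\le2\rho^2$. Moreover,
$$\log f\ge\beta_t\big(r-\widehat G_t-\mathbf 1_R\big),$$
because on $R$ the left side is positive and the right side is not. Concavity of the logarithm and (5) now give
$$\mathbb E_u\log\frac{fy_t+\rho}{y_t+\rho}\ge\mathbb E_u[a\log f]\ge\beta_t\Gamma_t\ge\sqrt{8\kappa}\,\Gamma_t.\tag{6}$$

Next, Lemma A.1 gives $\mathbb E_{\widehat d_t}[fg_{d_{t+1}}]\le1$. By (4),
$$\mathbb E_u\Big[\frac{fy_t}{y_{t+1}+\rho}\Big]=\mathbb E_{d_t}[fg_{d_{t+1}}]\le1+\zeta\rho^{-3}=1+\rho.$$
Using $\log s\le s-1$, we obtain
$$\mathbb E_u\log\frac{fy_t+\rho}{y_{t+1}+\rho}\le\rho+m_{t+1}.\tag{7}$$
Subtracting (6) from (7) proves the lemma. □

*Proof of Theorem 4.2.* Let $\alpha=4/L<1$ and $\Gamma=(\rho+2\alpha\Psi_0)/\sqrt{8\kappa}$. If $\Psi_t\le\Psi_0$ and $\Gamma_t\ge\Gamma$, Lemmas A.2 and A.3 give
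$$(1-\alpha)\Psi_{t+1}\le\Psi_t-2\alpha\Psi_0\le(1-\alpha)\Psi_t-\alpha\Psi_0.$$
Hence $\Psi_{t+1}\le\Psi_t-\alpha\Psi_0$. The potential is positive, so this cannot happen at every $t<\lceil L/4\rceil$. Also $\lceil L/4\rceil\le\lceil\log N\rceil$, because $\zeta\ge N^{-1/2}$.

At the first $t$ with $\Gamma_t<\Gamma$ we still have $\Psi_t\le\Psi_0$, and so $m_t\le4\Psi_0/L$. By (4), the choice of $\widehat t$ and (3),
$$J_{d_{\widehat t}}\ge J_{\widehat d_t}-\zeta\ge\widehat G_t-\sqrt{\kappa/2}-\zeta.$$
Therefore
$$J^*-J_{d_{\widehat t}}\le\sqrt{\kappa/2}+\Gamma+\frac{4\Psi_0}L+3\rho\le\sqrt{\kappa/2}+\frac{1+D}L\Big(5+\frac3{\sqrt\kappa}\Big).$$
Substituting $L=\frac14\log(1/\zeta)$ finishes the proof. □

### A.3. Proofs of Section 4.3

#### A.3.1. The instance

Replacing $D$ by $\min\{D,\frac14\log N\}$ does not change the bound claimed in Theorem 4.3(a). So we assume $20\le D\le\frac14\log N$. Set
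$$h=\frac{c_1D}{\log N},\qquad\Delta=\min\Big\{\frac1{20},\frac h{24\sqrt\kappa}\Big\},\qquad\iota=N^{-1/4}.$$
Here $c_1\le1/1500$ is a small absolute constant, and $N_0$ is chosen after $c_1$. Constants in $O(\cdot)$ are absolute and do not depend on $c_1$. We have $h\le c_1/4$ and $\Delta\ge h/2$. For $N\ge N_0$ we also have
$$\iota\le h^2/2,\qquad4\iota\le\Delta e^{-D/2}.\tag{8}$$

Let $A,B,C,E$ denote the stationary masses of the four types, and let $M=A+B$. The attainable masses are exactly the probability vectors that satisfy the balance equation $hM=hC+E$. Each triple has probability equal to a fixed multiple of the mass of its type. Thus $\mathcal D$ is convex and compact, with $v=3$. We parametrize it by $\theta\in[0,1]$ and $z\in[0,1/(1+h)]$:
$$M=\frac{1+(1-h)z}2,\quad A=\theta M,\quad C=\frac{1-(1+h)z}2,\quad E=hz.$$

The performance is $J=\frac14+\Delta(1+A-B)$. It is uniquely maximized at $A^*=1/(1+h)$ and $E^*=h/(1+h)$. Since $A\le(1+z)/2$,
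$$z\le h/100\quad\Longrightarrow\quad J^*-J\ge\Delta/3.\tag{9}$$
We initialize at $\theta_0=e^{-D/2}$ and $z_0=h/10^4$. Assumption 4.2 holds, because
$$\mathrm{KL}(d^*\|d_0)\le\log(2/\theta_0)+h\log(10^4/h)\le D/2+1\le D.$$

#### A.3.2. One iteration

Fix an iterate $(\theta,z)$ with $z\le h/100$ and a threshold $\kappa_t\le\kappa$. Let $(\theta^+,z^+)$ be the next iterate. Let $\widehat A,\widehat B,\widehat C,\widehat E,\widehat M$ be the empirical frequencies, and let $w_A,w_B,w_C,w_E$ be the masses of the types under $\widehat d_t'$. Define
$$g=1-h^2,\qquad y=w_A+w_B-w_C-hw_E,\qquad\widehat y=\widehat M-\widehat C-h\widehat E.$$
The variable $\widehat y$ has mean $gz$ and variance at most $1/N$.

Call a batch *accurate* if each of the eight (type, coin) frequencies is within $\iota$ of its mean. By Hoeffding's inequality, at any iterate a batch is inaccurate with probability at most $16e^{-2\sqrt N}$. On an accurate batch, $|\widehat y-gz|\le8\iota\le h/100$, and so $|\widehat y|\le h/50$.

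**Lemma A.4.** *Let $b=\Delta\sqrt{\kappa_t}$ and $x=\beta_t\Delta$. On an accurate batch:*

1. *$2b\le x\le12b\le h/2$.*
2. *$w_E\le e^x\widehat E$ and $y<h$. If $\theta\le1/4$, then $y\le\widehat y-x/6$.*
3. *$z^+$ is the non-negative root of $g(z^+)^2+(h-y)z^+=w_E$. In particular, $\widehat E=0$ implies $z^+=0$.*
4. *$\theta^++\theta_0\le e^{3x}\big(\widehat A/\widehat M+\theta_0\big)$.*

*Proof.* Write $\beta=\beta_t$.

(1) At least $49\%$ of the samples have reward at most $0.1$, and at least $49\%$ have reward at least $0.5$. The empirical variance is therefore at least $0.49^2\cdot0.4^2$. A tilt with parameter at most $1$ has density at least $1/e$, so it reduces the variance by a factor of at most $e$. By (2), the tilt with parameter $s\le1$ has divergence at least $s^2/144$. Together with (3), this gives $2\sqrt{\kappa_t}\le\beta\le12\sqrt{\kappa_t}<1$. The bound $12b\le h/2$ follows from the definition of $\Delta$.

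(2) Divide the weights $e^{\beta r}$ by $e^{\beta(1/4+\Delta)}\cosh(\beta/4)$. The unnormalized masses of the types become
$$W_A=e^x(\widehat A+e_A),\quad W_B=e^{-x}(\widehat B+e_B),\quad W_C=\widehat C+e_C,\quad W_E=\frac{\widehat E}{\cosh(\beta/4)}.$$
Each of $e_A,e_B,e_C$ is $\tanh(\beta/4)$ times the difference between the two coin frequencies of that type. So each is at most $\beta\iota/2$ in absolute value.

We have $\beta\le2x/h$, $x\le h$, $\iota\le h^2/2$ and $\widehat E\le2h^2$. Hence $\beta\iota$, $x^2$, $x\iota$ and $\beta\widehat E$ are all $O(xh)$. It follows that
$$W_A+W_B+W_C+W_E=1+x(A-B)+O(xh),$$
$$W_A+W_B-W_C-hW_E=\widehat y+x(A-B)+O(xh).$$
Dividing, and using $|\widehat y|\le h$, we get $y=\widehat y+x(A-B)+O(xh)$.

Choose $c_1$ so that these remainders are at most $x/12$ in absolute value. Since $|A-B|\le0.51$, the total mass is at least $1-0.6x\ge e^{-x}$, and so $w_E\le e^x\widehat E$. Also $y\le h/50+x<h$. If $\theta\le1/4$, then $A-B=M(2\theta-1)\le-1/4$, which gives $y\le\widehat y-x/6$.

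(3) Up to a constant, the projection objective is the sum of $w_A\log\theta+w_B\log(1-\theta)$ and
$$\ell(z)=(w_A+w_B)\log\big(1+(1-h)z\big)+w_C\log\big(1-(1+h)z\big)+w_E\log z.$$
Direct expansion gives
$$z\big(1+(1-h)z\big)\big(1-(1+h)z\big)\,\ell'(z)=w_E-(h-y)z-gz^2.$$
If $w_E=0$, then $\ell$ is strictly decreasing because $y<h$, so $z^+=0$. If $w_E>0$, then $\ell$ tends to $-\infty$ at both endpoints, since also $w_C>0$. Its maximizer is then the positive root.

(4) The objective in (3) gives $\theta^+=W_A/(W_A+W_B)$. Since $\widehat M\ge1/3$ and $\beta\iota\le xh$,
$$W_A+W_B\ge e^{-x}(\widehat M-\beta\iota)\ge e^{-2x}\widehat M.$$
Thus $\theta^+\le e^{3x}\widehat A/\widehat M+4\beta\iota$. By (8), $4\beta\iota\le x\theta_0\le(e^{3x}-1)\theta_0$. □

The next lemma holds however small $b$ is, including when the sampling noise is far larger than the intended update.

**Lemma A.5.** *Suppose $z\le h/100$ and $\theta\le1/4$, and let $I$ be the indicator that the batch is accurate. Then*
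$$\mathbb E\big[I(\theta^++\theta_0)\big]\le e^{36b}(\theta+\theta_0),\qquad\mathbb E\big[I\sqrt{z^+}\big]\le e^{-b/(10h)}\sqrt z.$$

*Proof.* Given $\widehat M>0$, the ratio $\widehat A/\widehat M$ has mean $\theta$. The first inequality follows from Lemma A.4(1) and (4).

For the second, the case $z=0$ follows from Lemma A.4(3), so let $z>0$. Define
$$s=h+gz\in[h,1.01h],\qquad P=\frac{\widehat E-hz}{zs}\ge-1,\qquad Q=\frac{\widehat y-gz}{s}.$$
Both $P$ and $Q$ have mean zero, and $|Q|\le1/100$ on an accurate batch. On such a batch, insert $(z^+)^2\ge2zz^+-z^2$ into the quadratic equation and use Lemma A.4(2):
$$z^+\le\frac{w_E+gz^2}{h-y+2gz}\le\frac{e^x\,zs(1+P)}{s(1-Q)+x/6}\le\frac{e^x}{1+x/(7h)}\cdot z\,\frac{1+P}{1-Q}.$$
Since $x\le h/2$, we have $\log(1+x/(7h))\ge x/(7.5h)$. As $h\le1/30$, the first factor on the right is at most $e^{-x/(10h)}\le e^{-b/(5h)}$. It remains to show that
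$$\mathbb E\Big[I\sqrt{(1+P)/(1-Q)}\Big]\le1.$$

Let $Y=\sqrt{1+P}-1$, so that $Y=P/2-Y^2/2$. On an accurate batch, $Q'=(1-Q)^{-1/2}-1$ satisfies $|Q'|\le|Q|$ and $Q'\le Q/2+Q^2$. Using $YQ'\le Y^2/4+Q^2$,
$$(1+Y)(1+Q')\le F:=(1+Y/2)^2+Q/2+2Q^2.$$
On every batch $F\ge1/4-1/32>0$. So it suffices to bound
$$\mathbb E[F]=1-\tfrac14\mathbb E[Y^2]+2\,\mathbb E[Q^2].$$

We have $\mathbb E[Q^2]\le1/(Nh^2)$. Since $N\widehat E$ is binomial,
$$\mathbb E[P^2]=\frac{h(1-hz)}{Nzs^2},\qquad\mathbb E[P^3]\le\frac{\mathbb E[P^2]}{Nzs}.$$
Moreover, $Y^2=P^2/(1+\sqrt{1+P})^2\ge P^2/(2(2+P))$. The Cauchy–Schwarz inequality then gives
$$\mathbb E[Y^2]\ge\frac{\mathbb E[P^2]^2}{2\,\mathbb E[P^2(2+P)]}\ge\frac{h(1-hz)}{2s(2Nzs+1)}\ge\frac{20}{Nh^2}.$$
The last step uses $z\le h/100$ and $Nh^2\ge1000$, which holds for $N\ge N_0$. Hence $\mathbb E[F]\le1$. □

#### A.3.3. The complete run

*Proof of Theorem 4.3(a).* Let $T=\lfloor e^{\sqrt N}\rfloor$ and $\tau_t=\sum_{j<t}\Delta\sqrt{\kappa_j}$. Let $\sigma$ be the first time at which $\tau_t\ge D/150$, $z_t>h/100$ or $\theta_t>1/4$. Each increment of $\tau$ is at most $h/24$, so $\tau_t\le D/144$ for $t\le\sigma$.

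Let $I_t$ indicate that all batches before iteration $t$ are accurate. By Lemma A.5, the processes
$$U_t=I_t\sqrt{z_t}\,e^{\tau_t/(10h)},\qquad V_t=I_t(\theta_t+\theta_0)\,e^{-36\tau_t},$$
stopped at $\sigma$, are non-negative supermartingales. By Ville's maximal inequality, with probability at least $1-\frac1{10}-8e^{-D/4}\ge0.8$, we have $U_t<10\sqrt{z_0}$ and $V_t<e^{-D/4}/4$ for all $t\le\sigma$.

Suppose in addition that all batches up to iteration $T$ are accurate. Then, for $t\le\min\{\sigma,T\}$,
$$z_t<\frac h{100}\,e^{-\tau_t/(5h)},\qquad\theta_t<\frac14.$$
If $\sigma>T$, this gives $z_t\le h/100$ throughout. If $\sigma\le T$, the stop must have been caused by $\tau_\sigma\ge D/150$, and so
$$z_\sigma\le e^{-D/(750h)}\le N^{-2}.$$
Given such an iterate, batch $\sigma$ contains an exit with probability at most $1/N$. If it contains none, repeated use of Lemma A.4(3), which places no restriction on $\theta$, gives $z_t=0$ for all $\sigma<t\le T$.

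Thus $z_t\le h/100$ for all $t\le T$, with probability at least
$$0.8-1/N-16(T+1)e^{-2\sqrt N}\ge3/4.$$
By (9), the claimed inequality holds with $c=c_1/72$.

It remains to treat exact REMPS. The variance bound in Lemma A.4(1) also applies to $d^*$, so the infimum in (1) for $d^*$ is attained at some $\beta^*\in(0,1]$. With $x=\beta^*\Delta$, the quantity $\mathbb E_d[e^{\beta^*r}]$ is a fixed positive multiple of
$$Ae^x+Be^{-x}+C+E/\cosh(\beta^*/4).$$
This expression is strictly increasing in $\theta$. At $\theta=1$, its slope in $z$ is at least $(1-h)\beta^*h/4-h(\beta^*)^2/32>0$. Hence $d^*$ is the unique maximizer over $\mathcal D$ of
$$H(d)=\big(\log\mathbb E_d[e^{\beta^*r}]+\kappa\big)/\beta^*.$$
By (1), $G_\kappa(d_t)\le H(d_t)\le H(d^*)=G_\kappa(d^*)$. All four types have positive mass under $d_0$, so Theorem 4.1 with $u=d^*$ gives $G_\kappa(d_t)\to G_\kappa(d^*)$. Therefore $H(d_t)\to H(d^*)$, and $d_t\to d^*$ by compactness. □

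*Proof of Theorem 4.3(b).* Let $k=\min\{1,\kappa\}$ and $\Delta=\sqrt k/8$. Take $\gamma=0$ and one initial state. A safe action pays $1/2+\Delta$, and a risky action pays $0$ or $1$ with equal probability. Let $\theta$ be the probability of the safe action, with $\theta_0=1/2$. Then $v=2$ and $\mathrm{KL}(d^*\|d_0)=\log2$. The projection sets $\theta^+$ to the reweighted frequency of the safe action.

By Hoeffding's inequality, with probability at least $3/4$ all three outcome frequencies are within $\iota=N^{-1/4}$ of their means at every $t\le e^{\sqrt N}$. We show that on this event $\theta\le1/2$ implies $\theta^+\le1/2$.

If $\beta=\infty$, then $\theta^+=0$. Otherwise, the weight of the risky action is at least that of the safe action multiplied by
$$\frac{1-4\iota}{1+2\iota}\cosh(\beta/2)\,e^{-\beta\Delta}.$$
The function $\beta^{-1}\log\cosh(\beta/2)$ is increasing, $\beta\ge\sqrt{8k}$, and $\log\cosh\sqrt{2k}\ge k-k^2/3\ge2k/3$. Hence
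$$\log\cosh(\beta/2)-\beta\Delta\ge2k/3-\sqrt{8k}\,\Delta\ge0.3\,k.$$
Since $k\ge1/\log N$, the multiplier exceeds one for $N\ge N_0$. So $\theta_t\le1/2$ throughout, and $J^*-J_{d_t}\ge\Delta/2$. □

### A.4. Proofs of Section 4.4

*Proof of Corollary 4.1.* For $v\le\sqrt N$, $\delta=1/2$ and large $N$, we have $\log(1/\zeta)\ge\frac15\log N$. Theorem 4.2 gives the upper bound for $\kappa\le1$, and it is trivial for $\kappa>1$.

For the lower bound there are three cases. If $\kappa<1/\log N$, the term $D/(\sqrt\kappa\log N)$ dominates and Theorem 4.3(a) applies. If $1/\log N\le\kappa\le1/150$, both parts apply and we take the worse instance. If $\kappa>1/150$, part (b) gives a constant error.

Finally, $\sqrt\kappa+D/(\sqrt\kappa\log N)$ has minimum $2\sqrt{D/\log N}$, attained at $\kappa=D/\log N$. □

### A.5. Proofs of Section 5

**Lemma A.6.** *In Algorithm 1, let $d_t'=d_t\,w/\mathbb E_{d_t}[w]$. For every $u\in\mathcal D$, conditionally on $d_t$,*
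$$\mathbb E\Big[\mathbb E_{d_t'}[u/d_{t+1}]\Big]\le1+\frac{v\,e^\beta}{N}.$$

*Proof.* Draw $N+1$ independent points $x_i$ from $d_t$, and let $w_i=w(x_i)\in(0,1]$. Almost surely $d_t(x_i)>0$ for all $i$. Every $d$ in the relative interior of $\mathcal D$ is then positive at all these points.

Let $\Lambda$ be the probability measure on $\mathcal D$ with density proportional to $\prod_id(x_i)^{w_i}$. Let $\Lambda_{-i}$ be the measure that omits factor $i$, and let $\overline d_{-i}$ be its mean.

The map $d\mapsto(1-\lambda)d+\lambda u$ sends $\mathcal D$ into itself and multiplies volumes by at least $(1-\lambda)^v$. A change of variables gives
$$\mathbb E_{d\sim\Lambda}\prod_i\Big(1+\lambda\Big(\frac{u(x_i)}{d(x_i)}-1\Big)\Big)^{w_i}\le(1-\lambda)^{-v}.$$
Take logarithms, apply Jensen's inequality, divide by $\lambda$, and let $\lambda\downarrow0$. Fatou's lemma, used as in Lemma A.1, yields
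$$\sum_iw_i\Big(u(x_i)\,\mathbb E_\Lambda\big[1/d(x_i)\big]-1\Big)\le v.$$
The function $s\mapsto s^{w_i-1}$ is convex and $s\mapsto s^{w_i}$ is concave. Therefore
$$\mathbb E_\Lambda\Big[\frac1{d(x_i)}\Big]=\frac{\mathbb E_{\Lambda_{-i}}[d(x_i)^{w_i-1}]}{\mathbb E_{\Lambda_{-i}}[d(x_i)^{w_i}]}\ge\frac1{\overline d_{-i}(x_i)},$$
and so $\sum_iw_i\big(u(x_i)/\overline d_{-i}(x_i)-1\big)\le v$.

Each $\overline d_{-i}$ has the law of $d_{t+1}$ and is independent of $x_i$. Taking expectations gives
$$\mathbb E\Big[\mathbb E_{d_t}[w\,u/d_{t+1}]\Big]\le\mathbb E_{d_t}[w]+\frac v{N+1}.$$
Dividing by $\mathbb E_{d_t}[w]\ge e^{-\beta}$ proves the lemma. □

*Proof of Theorem 5.1.* By $\log s\le s-1$ and Lemma A.6,
$$\mathbb E\,\mathrm{KL}(d^*\|d_{t+1})\le\mathbb E\,\mathrm{KL}(d^*\|d_t')+v\,e^\beta/N.$$
By Hoeffding's lemma,
$$\mathrm{KL}(d^*\|d_t')=\mathrm{KL}(d^*\|d_t)-\beta J^*+\log\mathbb E_{d_t}[e^{\beta r}]\le\mathrm{KL}(d^*\|d_t)-\beta(J^*-J_{d_t})+\beta^2/8.$$
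By induction, all these expectations are finite. Summing over $t<T$ and dividing by $\beta T$ gives the bound. For the stated parameters, it is at most $\varepsilon/8+\varepsilon/4+e\,\varepsilon/6<\varepsilon$. □
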